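# The Price of Pooling in Hybrid Reinforcement Learning from Observation Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Bagnell and Singh (2024) showed that offline states can replace a reset model when they come from an admissible policy for which the discriminator class is complete. We ask whether this guarantee survives *pooling*: each of $m$ demonstrators meets the conditions, but the dataset does not say who produced what. It does not, even for two demonstrators and even when the data consist of entire state trajectories. With horizon $H$, $A\ge m$ actions and unlinked states, the minimax number of online episodes is $\exp(2\sqrt{H\ln A\ln m})$, up to polynomial factors. Entire trajectories can at best replace $A$ by $A-1$ in this formula. In contrast, two independent observations known to share a demonstrator restore polynomial sample complexity for every fixed $m$.

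## 1 Introduction

In hybrid reinforcement learning from observation alone (HyRLO), the learner has offline states without actions or rewards. It also has a *trace model*, so every online episode starts from the initial distribution. The FOOBAR algorithm of Song et al. (2024) learns a policy whose states resemble the data, then uses that policy in place of resets. Its sample complexity is polynomial.

Large observation datasets have many contributors. This seems harmless, because a mixture of occupancy measures is again an occupancy measure. However, FOOBAR also needs its discriminators to be closed under the behavior policy's Bellman operator. The Markov policy that reproduces a mixture has a different operator from its components. This leads to our question:

> *If each of several datasets can replace a reset model, can their unlabeled union?*

With resets, merging $m$ equally large datasets only multiplies coverage coefficients by at most $m$. With labels, one can imitate each contributor separately. One might also expect trajectories to substitute for labels, since the contributor stays the same throughout a trajectory. Table 1 shows what actually happens.

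| Access | Offline data | Online episodes |
|---|---|---|
| Reset | Unlinked states | Polynomial (Bagnell et al., 2003) |
| Trace | States labeled by demonstrator | Polynomial (Song et al., 2024) |
| Trace | Unlinked states | $\exp(2\sqrt{H\ln A\ln m})$, upper and lower bound |
| Trace | Entire state trajectories | At least $\exp(2\sqrt{H\ln(A-1)\ln m})$, at most the row above |
| Trace | Same-demonstrator pairs | Polynomial for fixed $m$ |

*Table 1: Learning from $2\le m\le A$ demonstrators under the assumptions of Section 5.1, up to polynomial factors. The last three rows are proved here.*

### 1.1 Contributions

- **Hardness from entire trajectories.** Two individually usable datasets can have a union that requires superpolynomially many episodes, however many trajectories it contains. This separates the trace and reset models even for admissible data. Song et al. left a separation open for inadmissible data.
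- **The exact exponent.** For unlinked states, our upper and lower bounds agree up to polynomial factors. For two actions and two demonstrators, the answer is $4^{\sqrt H}$.
- **A small amount of provenance suffices.** Anonymous pairs of independent observations remove the superpolynomial cost, although pairs need not identify the mixture.

## 2 Related Work

**Learning from observation alone.** FOOBAR combines FAIL (Sun et al., 2019) with PSDP (Bagnell et al., 2003). We keep its forward–backward structure and its advantage discriminators. The guarantees of both FAIL and FOOBAR use completeness for a single behavior policy.

**RL with resets.** Mhammedi et al. (2024) and Krishnamurthy et al. (2025) study the power of different access models. Li (2026) proves an $\exp(\Theta(\sqrt H))$ rate for policy learning *with* resets under pushforward concentrability. His BlockPSDP balances importance sampling inside blocks against error growth between them, and our blockwise algorithm uses the same balance. In our problem resets give a polynomial rate, and the lower bound has a different mechanism. Its entrance stage is the standard random-decoder lock (Sekhari et al., 2021).

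**Multiple sources.** Schur (2026) uses demonstrator diversity to identify latent actions. Joshi et al. (2026) prove computational hardness of learning from mixed chains of thought. For general $m$-component mixtures, identification can require $2m-1$ observations per group (Rabani et al., 2014; Vandermeulen and Scott, 2019). Our paired algorithm borrows from Rabani et al. the use of second moments for dimension reduction.

## 3 Preliminaries

We consider an MDP with finite layered state spaces $\mathcal S_1,\dots,\mathcal S_H$, actions $[A]$ and rewards in $[0,1]$. A policy $\pi$ has state distribution $d_h^\pi$, action values $Q_h^\pi$ and expected return $V^\pi$. Write $\nu(g)=\mathbb E_{s\sim\nu}g(s)$ and
$$(\mathcal T_h^\pi g)(s)=\mathbb E[g(s_{h+1})\mid s_h=s,\ a_h\sim\pi_h(s)].$$

The learner knows three finite classes:

- Markov policies $\Pi=\prod_h\Pi_h$;
- value functions $\mathcal F_h\subset[0,H]^{\mathcal S_h\times[A]}$, each supplied with a fixed greedy policy $\pi_f$;
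- discriminators $\mathcal G_h\subset[0,H]^{\mathcal S_h}$.

Let $\iota=\ln(2H\max_h|\Pi_h||\mathcal F_h||\mathcal G_h|/\delta)$.

There are $m$ unknown demonstrators $\pi^1,\dots,\pi^m$ with unknown weights $\lambda$, and $m$ is known. The pooled distribution is $\mu_h=\sum_\sigma\lambda_\sigma d_h^{\pi^\sigma}$. We compare three data formats, none of which reveals the label $\sigma$.

- **Unlinked states:** $N$ independent draws from each $\mu_h$, as in Song et al.
- **Trajectories:** $N$ independent sequences $(s_1,\dots,s_H)$, each obtained by drawing $\sigma\sim\lambda$ and running $\pi^\sigma$.
- **Pairs:** $N$ independent records per layer, each obtained by drawing $\sigma\sim\lambda$ and then two independent states from $d_h^{\pi^\sigma}$.

Given $C\ge1$ and $\varepsilon\in(0,1]$, an output $\hat\pi$ is *successful* if $V^{\hat\pi}\ge V^\pi-\varepsilon$ for every $\pi$ with $d_h^\pi\le C\mu_h$ at all layers.

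## 4 Algorithm

### 4.1 Backward Algorithm: PSDP

Suppose we have roll-in policies $\rho_h$, possibly mixtures, with state distributions $\nu_h$ at layer $h$. For $h=H,\dots,1$, run $\rho_h$, take a uniform action, and continue with $\hat\pi_{h+1:H}$. Fit $\hat f_h\in\mathcal F_h$ to the returns by least squares, and set $\hat\pi_h=\pi_{\hat f_h}$.

This is FOOBAR's backward pass. It only needs $\nu_h$ to *dominate* $\mu_h$ on the discriminators, up to a factor $D$:
$$\mu_h(g)\le D\,\nu_h(g)+\frac{\varepsilon}{2CH}\qquad\text{for all }h\text{ and }g\in\mathcal G_h.\tag{1}$$

### 4.2 Forward Algorithm for Unlinked States

Set
$$k=\Big\lceil\sqrt{H\ln A/\ln m}\Big\rceil,\quad L=\lceil H/k\rceil,\quad \beta=1-\frac1{8k},\quad\kappa_j=(\beta^4/m)^j,\quad h_j=1+jL.$$
Start with the empty policy $\rho_1$. For $j=0,1,\dots$ while $h_j<H$, collect episodes that follow $\rho_{h_j}$ and then act uniformly. For each $h_j<h\le\min(h_{j+1},H)$, do the following.

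1. For each segment $\pi\in\prod_{t=h_j}^{h-1}\Pi_t$ and each $g\in\mathcal G_h$, let $\hat x_\pi(g)$ be the empirical mean of $g(s_h)\prod_{t=h_j}^{h-1}A\pi_t(a_t\mid s_t)$.
2. With $\hat\mu_h$ the empirical offline distribution, choose segments $\varpi^1,\dots,\varpi^m$ minimizing
$$\max_{g\in\mathcal G_h}\Big[\frac{\beta^2\kappa_j}{m}\hat\mu_h(g)-\frac1m\sum_{i=1}^m\hat x_{\varpi^i}(g)\Big].\tag{2}$$
3. Let $\rho_h$ follow $\rho_{h_j}$ and then a uniformly chosen $\varpi^i$.

We call this pass, followed by PSDP, *Block-FOOBAR*.

### 4.3 Forward Algorithm for Pairs

The *mean vector* of a distribution $\nu$ at layer $h$ is $(\nu(g)/H)_{g\in\mathcal G_h}$. Distances between mean vectors are in the supremum norm. Set $\alpha=\varepsilon/(14CH^3)$ and $\eta=\alpha^3/(2m)$.

1. At each layer, estimate $\Sigma_h(g,g')=\mathbb E[g(s)g'(s')]/H^2$ from the pairs. Find a symmetric matrix $\tilde\Sigma_h$ of rank at most $m$ that is entrywise within $\eta$ of the estimate.
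2. Let $Y_h$ be a smallest $\alpha$-net of the radius-2 ball in the column space of $\tilde\Sigma_h$.
3. Start with the list $\mathcal L_1$ containing the empty policy. For each $\rho\in\mathcal L_h$, use uniform actions at layer $h$ to estimate the next mean vector of every extension of $\rho$ by a member of $\Pi_h$. For each $y\in Y_{h+1}$, put in $\mathcal L_{h+1}$ the extension whose estimate is closest to $y$.
4. Let $\rho_h$ be the uniform mixture over $\mathcal L_h$.

We call this pass, followed by PSDP, *Paired-FOOBAR*. Our guarantees for both algorithms are statistical; we do not claim computational efficiency.

## 5 Analysis

### 5.1 Assumptions

**Assumption 5.1 (Each demonstrator is admissible and complete).** For every $\sigma$, we have $\pi^\sigma\in\Pi$ and $\mathcal T_h^{\pi^\sigma}\mathcal G_{h+1}\subseteq\mathcal G_h$ for all $h<H$.

**Assumption 5.2 (Realizability).** If $\pi_h\in\{\pi_f:f\in\mathcal F_h\}$ at every layer, then $Q_h^\pi\in\mathcal F_h$ at every layer. For all $f,f'\in\mathcal F_h$, the class $\mathcal G_h$ contains $\max_af(\cdot,a)-f(\cdot,\pi_{f'}(\cdot))$.

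Song et al. state realizability for all deterministic policies and observe that their proof needs it only for the returned policy. Assumption 5.2 imposes it on every policy that PSDP could return. Our lower bound concerns this form, and we do not claim it under the all-policy form. Their discriminators subtract the value of a fixed action; on our hard instances the two definitions coincide.

### 5.2 Hardness of Pooling

**Theorem 5.1.** *There are universal constants $\varepsilon_0,c_0,H_0>0$ with the following property. Let $2\le m\le A$ and $H\ge H_0$. Put $B=A$ for unlinked states. For trajectories, assume $A\ge3$ and put $B=A-1$. Let $N$ be arbitrary, and let*
$$1\le n\le(AH)^{-c_0}\exp\big(2\sqrt{H\ln B\ln m}\big).$$
*There are classes $\Pi_h,\mathcal F_h,\mathcal G_h$ of log-cardinality $O(H^2\ln A)$ and a finite family of MDPs, each with $m$ equally weighted demonstrators, such that:*

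1. *Assumptions 5.1 and 5.2 hold in every MDP of the family.*
2. *Every demonstrator has value at least $\varepsilon_0$ and satisfies $d_h^{\pi^\sigma}\le m\mu_h$.*
3. *Every algorithm with offline sample size $N$ and $n$ trace episodes has $\mathbb E V^{\hat\pi}\le\varepsilon_0/2$ on some MDP of the family.*

The difficulty is to satisfy completeness without giving information away. A discriminator class shared by all instances must contain the value of every *spliced run*, in which each step uses a possibly different instance and demonstrator. We build two branches, one seen offline and one reached online, and make all spliced values agree between them.

In the offline branch, a run that splices $j$ instances survives with probability about $m^{-j}$ at most. One of those instances controls at least a $1/j$ fraction of the steps, enough to spell a secret of length about $H/j$. The online branch offers this opportunity with probability about $m^{-j}$. A learner that lacks the secret therefore wins with probability about
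$$\max_j m^{-j}B^{-H/j}\le\exp\big(-2\sqrt{H\ln B\ln m}\big).$$
A signed correction, paid in states that the learner almost never sees, makes the two branches agree exactly. Appendix A gives the proof.

**Remark 5.1 (The pool is admissible).** In the construction, a single Markov policy generates the pooled trajectory distribution. Adding these policies to $\Pi$ changes neither the size bound nor the proof. The property lost by pooling is completeness.

### 5.3 Performance Guarantees

**Lemma 5.2 (Backward pass).** *Under Assumption 5.2 and condition (1), PSDP with $O(D^2C^2H^4A\iota/\varepsilon^2)$ episodes per layer is successful with probability at least $1-\delta/2$.*

Resetting to offline states gives $\nu_h=\mu_h$ and $D=1$. The instances of Theorem 5.1 are therefore polynomially learnable with resets.

**Theorem 5.3 (Block-FOOBAR).** *Under Assumptions 5.1 and 5.2, for all $m,A\ge2$, Block-FOOBAR is successful with probability at least $1-\delta$ using*
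$$P\exp\big(2\sqrt{H\ln A\ln m}\big)\ \text{episodes and}\ \ P\exp\big(\sqrt{H\ln A\ln m}\big)\ \text{offline states},$$
*where $P=\mathrm{poly}(m,A,H,C,1/\varepsilon,\iota)$. The states may be unlinked or taken from trajectories.*

Coverage, accuracy and the mixture weights do not enter the exponent.

**Theorem 5.4 (Paired-FOOBAR).** *Under Assumptions 5.1 and 5.2, Paired-FOOBAR is successful with probability at least $1-\delta$ using $\mathrm{poly}(m,H,C,1/\varepsilon,\iota)$ pairs and $(2CH/\varepsilon)^{O(m)}\,\mathrm{poly}(A,\iota)$ episodes.*

**Remark 5.2 (Which links matter).** A trajectory contains $H$ states from one demonstrator, but a feature that persists through it may just be persistent environmental noise. Across two independent runs, only the demonstrator is shared. Their second moments thus reveal the span of the demonstrators' mean vectors.

## 6 Discussion

In the worst case, recording which runs share a contributor is worth much more than recording which states share a run. Several questions remain.

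- For trajectories, we do not close the gap between $\ln(A-1)$ and $\ln A$, and our lower bound needs $A\ge3$.
- For $m>A$, our lower bound applies only with $m$ replaced by $A$.
- We do not know whether the online rate of Theorem 5.3 is attainable with polynomially many offline states, or whether Theorem 5.4 can be made polynomial in $m$.

## A Proof of Pooling Hardness

### A.1 The instances

Let $\ell=\lceil4\sqrt H\rceil+1$ and $T=H-3\ell-2$. Take $H_0\ge64$ large enough that $T\ge1$. Define
$$b_j=(j+1)^3m^{-\max(j-3,0)},\qquad \varepsilon_0=\Big(9\sum_{j\ge1}j(j+1)^3\,2^{-\max(j-3,0)}\Big)^{-1},\qquad p_j=3j\varepsilon_0b_j.$$
Then $\sum_jp_j\le1/3$.

Identify labels with $\mathbb Z_m$, represented by the actions $1,\dots,m$. Whenever a label is required, an action is read modulo $m$. Let $\Theta=[B]^H$ be the set of *keys*. A *coloring* is a map $\xi:\Theta\to\mathbb Z_m$.

An instance consists of a key $\theta\in\Theta$, passwords $\psi,\phi\in[A]^\ell$, and bijections $\chi_1,\dots,\chi_\ell:\{0,1\}\times[M]\to[2M]$. We choose $M$ in A.4. All instances share their state spaces and have three stages.

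**Entrance ($\ell$ layers).** The state at layer $t$ is $\chi_t(e,U)$. The flag $e$ indicates whether all previous actions agree with $\psi$, and $U\in[M]$ is fresh and uniform. Playing all of $\psi$ leads to the *main branch*. Any other sequence leads to the *side branch*. Demonstrators play $\psi$.

**Middle (steps $0,\dots,\ell+T$, then a payoff layer).** The branch and all random objects currently in use are part of the state. Each state of the payoff layer has a number $v(s)\in[0,1]$, called its payoff, which is the same in all instances. It will serve as a transition probability.

At step 0, in either branch, the state holds a uniform coloring $\xi_0$. Action $a$ changes it to $\xi=\xi_0+a$. Demonstrator $\sigma$ chooses the $a\in[m]$ that gives $\xi(\theta)=\sigma$. At later steps it plays $\sigma$ unless stated otherwise.

*Main branch.* At each step $t\ge1$, the environment checks whether the action equals $\xi(\theta)$.

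- A failed check at $t\le\ell$ starts a *main recorder*.
- A failed check at $t>\ell$ leads to a sink with payoff 0.
- Passing all checks gives payoff $\varepsilon_0$.

While checks pass, the state holds only the coloring. In the trajectory version the coloring never changes. In the unlinked version, all colors except $\xi(\theta)$ are redrawn after each passed check at $t>\ell$.

*Side branch.* After step 0, the environment draws independent uniform maps $q_1,\dots,q_{\ell-1}:\Theta\to[A]$. It stores the actions at steps $1\le t<\ell$, where demonstrators play $q_t(\theta)$. At step $\ell$ it tests whether every stored action equals the corresponding $q_t(\theta)$. Passing starts a *side recorder*. Failing starts the lottery.

*Lottery (the last $T$ steps).* The environment discards the preceding state and draws $j\in[T]$ with probability $p_j$. With the remaining probability it enters the sink. It opens an empty buffer of length $\lfloor T/j\rfloor$. On the step that fills the buffer, it compares the buffer with the prefix of $\theta$ of that length. Equality leads to an absorbing state with payoff 1. All other outcomes have payoff 0. The buffer is filled as follows.

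- *Trajectory version.* The environment selects each key independently with probability $1/j$. Action $A$ does nothing, and any other action is appended if there is room. A demonstrator whose key is selected plays the symbol of its key at the next buffer position. Otherwise, or if the buffer is full, it plays $A$.
- *Unlinked version.* The first $j\lfloor T/j\rfloor$ lottery steps are split into $j$ equal intervals, and one is selected uniformly. The actions in that interval are appended. Demonstrators spell the prefix of their key there.

*Recorders.* A recorder keeps $\xi$ and its starting time. At its starting step and every later step, it appends the pair (key of the instance, action modulo $m$) to a list. Recorder payoffs are defined in A.2.

**Exit ($\ell$ layers).** From a payoff state $s$, every action leads to $\mathsf{ok}$ with probability $v(s)$, and otherwise to the empty string.

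At exit step $t$, action $\phi_t$ keeps the agent at $\mathsf{ok}$, and any other action sends it from there to an absorbing failure state. From a string $p\in[A]^{t-1}$, action $a$ leads to $pa$. The only nonzero reward in the MDP is 1 at the last step, for playing $\phi_\ell$ at $\mathsf{ok}$ or for completing the string $\phi$. Demonstrators play $\phi_t$ at $\mathsf{ok}$ and action 1 elsewhere.

Every demonstrator passes all main-branch checks, so its value is at least $\varepsilon_0$. Equal weights give the coverage claim, which proves part 2. The Markov policy of Remark 5.1 chooses a uniform shift at step 0 and plays $\xi(\theta)$ at the checks.

### A.2 Spliced runs

The middle stage depends on the instance only through its key. A *word* is a sequence $w=((\theta_t,\sigma_t))_{t=0}^{\ell+T}$. In its *spliced run*, step $t$ uses the transition rule for key $\theta_t$ and the policy of demonstrator $\sigma_t$ for that key. After step 0, in either branch, $\xi$ is uniform conditioned on $\xi(\theta_0)=\sigma_0$.

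Let $u$ be the last $T$ letters of $w$. Let $\Phi(u)$ be the probability that their spliced run wins the lottery. Let $I(u,\xi)$ be the probability that it passes the last $T$ main-branch checks, starting from $\xi$. Neither quantity involves a recorder.

**Lemma A.1.** *For each $u$, there is a function $J(u,\cdot)$ such that:*

1. *$\varepsilon_0|J(u,\xi)|\le\Phi(u)\le1/3$ for every $\xi$.*
2. *$\mathbb EJ(u,\xi)=\mathbb EI(u,\xi)$ whenever at most three colors are fixed and the rest are independent and uniform.*

**Proof.** We have $\Phi\le\sum_jp_j\le1/3$. For the rest of part 1, it suffices to find $j$ with $|J|\le b_j$ and $\Phi(u)\ge p_j/(3j)$.

*Trajectory version.* Let $j$ be the number of distinct keys in $u$. One of them occurs at least $T/j$ times. If the lottery draws this $j$, that key is the only selected key of $u$ with probability $\frac1j(1-\frac1j)^{j-1}\ge\frac1{3j}$. It then fills the buffer alone, and its own transition rule makes the comparison. The run wins.

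If some key occurs in $u$ with two labels, then $I=0$, and we take $J=0$. Otherwise let $y_i$ indicate that the $i$-th distinct key has its label as its color. Then
$$I=\prod_{i=1}^jy_i=\sum_{S\subseteq[j]}m^{-(j-|S|)}\prod_{i\in S}\Big(y_i-\frac1m\Big).$$
Let $J$ keep the terms with $|S|\le3$. There are at most $(j+1)^3$ of them, so $|J|\le b_j$. Every omitted term has a factor involving an unfixed color, and therefore has mean zero.

*Unlinked version.* Let $j-1$ be the number of changes of key in $u$. After each change, the checked color is fresh. Hence $I\le m^{1-j}\le b_j$, and we take $J=I$. If the lottery draws $j$, at least one of its $j$ intervals contains no change of key. That interval is selected with probability $1/j$, and then the run wins. ∎

We now define the recorder payoffs. Let $E$ be either $\{\ell\}$, or $\{r,\ell\}$ with $1\le r<\ell$ and $\theta_r\ne\theta_\ell$. Put
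$$z_t=\begin{cases}1&\xi(\theta_t)=\sigma_t,\\-1/(m-1)&\text{otherwise,}\end{cases}\qquad z=\prod_{t\in E}z_t.$$
Obtain $\xi'$ from $\xi$ by setting $\xi'(\theta_t)=\sigma_t$ for $t\in E$. Define
$$\Omega_E(w,\xi)=(1-z)\Phi(u)+z\varepsilon_0\cdot\begin{cases}I(u,\xi')&z>0,\\J(u,\xi')&z<0.\end{cases}$$
If $z>0$, this is a convex combination of numbers in $[0,1]$. If $z<0$, Lemma A.1 places it in $[\Phi(u),3\Phi(u)]$. Thus $\Omega_E\in[0,1]$.

**The side recorder pays $\Omega_{\{\ell\}}$.** It holds all the information needed to compute this number.

For the main recorder, mark each $t\in[\ell-1]$ independently with probability $1-1/A$. Let $r$ be the last marked position with $\theta_r\ne\theta_\ell$. Set $E=\{r,\ell\}$ if there is one, and $E=\{\ell\}$ otherwise.

**The main recorder pays $W(w,\xi)=\mathbb E_{\rm marks}\,\Omega_E(w,\xi)$.** This depends only on what it has recorded. Indeed, suppose it starts at $t_0\le\ell$. Every position $1\le r<t_0$ passed its check, so $\Omega_{\{r,\ell\}}=\Omega_{\{\ell\}}$ for such $r$. Restricting the search for $r$ to recorded positions therefore leaves $W$ unchanged.

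**Lemma A.2.** *Every word has the same expected payoff in the two branches.*

**Proof.** First let $E=\{r,\ell\}$. The variable $z$ depends only on the two colors that are overwritten in $\xi'$, so it is independent of $\xi'$. The coloring $\xi'$ has at most three fixed colors, at $\theta_0,\theta_r,\theta_\ell$. By Lemma A.1,
$$\mathbb E_\xi\Omega_E=\Phi(u)+\mathbb E[z]\,\big(\varepsilon_0\mathbb EI(u,\xi')-\Phi(u)\big).$$
The factors $z_r$ and $z_\ell$ are independent. At least one of their keys differs from $\theta_0$, and that factor has mean zero. Hence $\mathbb E_\xi\Omega_E=\Phi(u)$.

Conditionally on $\xi$, the main branch has expected payoff $W(w,\xi)$. This holds by definition if a recorder starts. Otherwise the first $\ell$ checks pass, so $z=1$ and $\xi'=\xi$ for every $E$, and both quantities equal $\varepsilon_0I(u,\xi)$.

The marks give $E=\{\ell\}$ with probability $p=A^{-|\{1\le t<\ell:\ \theta_t\ne\theta_\ell\}|}$. The main branch therefore has value
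$$p\,\mathbb E_\xi\Omega_{\{\ell\}}+(1-p)\Phi(u).$$

The side-branch test passes exactly when $q_t(\theta_t)=q_t(\theta_\ell)$ for all $1\le t<\ell$. This also has probability $p$, independently of $\xi$. Passing pays $\Omega_{\{\ell\}}$, and failing pays $\Phi(u)$ in expectation. The two values agree. ∎

### A.3 The assumptions hold

Let $\Pi_h$ contain the layer-$h$ demonstrator policies of all instances. Define the discriminators by stage.

- **Exit step $t$:** $0$, $\mathbf 1_{\sf ok}$, $\mathbf 1_p$ and $\mathbf 1_{\sf ok}+\mathbf 1_p$, for all $p\in[A]^{t-1}$.
- **Payoff layer:** $0$, $1$, $v$ and $1-v$.
- **Middle step $t$:** $0$, $1$, $V_t^w$ and $1-V_t^w$ for all words $w$. Here $V_t^w(s)$ is the expected payoff of the spliced run continued from $s$ at step $t$.
- **Entrance:** the constants $0$, $1$, $c_w$ and $1-c_w$, where $c_w$ is the common value in Lemma A.2.

We check completeness backward. In the exit, a demonstrator's backup fixes $\mathbf 1_{\sf ok}$ and sends $\mathbf 1_{pa}$ to $\mathbf 1_p$ or 0. The backups to the payoff layer are $0$, $v$, $1-v$ and $1$. In the middle, a backup prepends the demonstrator's letter to the suffix of the word. At the last entrance layer, Lemma A.2 makes every backup one of the listed constants, whatever the flag. Earlier backups preserve constants. Assumption 5.1 follows.

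Let $\mathcal F_h$ contain the constant 1 and all functions $g(s)\mathbf 1\{a=a'\}$ with $g\in\mathcal G_h$ and $a'\in[A]$. The designated greedy policy always plays $a'$, or action 1 when the function is constant. The gaps in Assumption 5.2 are then exactly the members of $\mathcal G_h$.

Every greedy policy $\pi$ is a fixed action sequence. At exit step $t$,
$$Q^\pi(s,a)=\mathbf 1\{s\in\{\mathsf{ok},\phi_{<t}\}\}\,\mathbf 1\{a=\phi_t\}\,\mathbf 1\{\pi\text{ plays }\phi_{>t}\text{ afterward}\}.$$
At all earlier layers, $Q^\pi$ is the constant $\mathbf 1\{\pi\text{ plays }\phi\text{ in the exit}\}$. This proves Assumption 5.2.

The classes do not depend on the instance. There are at most $(m|\Theta|)^H$ words, so the log-cardinalities are $O(H^2\ln A)$, independently of $M$.

### A.4 The learner's view

Draw all components of the instance independently and uniformly. Append one episode that executes the learner's output. Its expected reward is $\mathbb EV^{\hat\pi}$.

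*Entrance states.* In each entrance layer, replace all offline and online draws of $U$ by draws without replacement. This changes the experiment by at most $\ell(N+n+1)^2/M$ in total variation. Choose $M$ to make this at most $\varepsilon_0/4$. Each $\chi_t$ is now evaluated at distinct arguments. The observed states are therefore uniform draws without replacement from $[2M]$, regardless of the flags.

*Other offline states.* Since $\sigma$ is uniform, the shift at step 0 is uniform and independent of $\xi_0$ for every $\theta$. In the trajectory version, the trajectory shows $\xi_0$ and then repeats the shifted coloring. It finishes by staying at $\mathsf{ok}$ with probability $\varepsilon_0$, and otherwise by following the all-ones string. This law does not depend on the instance. In the unlinked version, the coloring at each layer is uniform, so the same conclusion holds for independently sampled layers.

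*Online episodes.* Consider a null experiment with these offline data and entrance states. Each episode enters the side branch, fails its test, loses the lottery and receives reward zero. All other rules are unchanged. The null transcript is independent of $(\psi,\theta,\phi)$.

The two experiments can be coupled to agree until one of four events occurs. With $\Gamma=2\sqrt{H\ln B\ln m}\le2\sqrt H\ln A$, their probabilities in one null episode are as follows.

1. The entrance actions equal $\psi$. This has probability $A^{-\ell}\le e^{-\Gamma}$.

2. The exit actions equal $\phi$. This has the same probability.

3. The stored actions equal $(q_t(\theta))_{t<\ell}$. Given the maps $q_t$, let $r_y$ be the fraction of keys with response string $y$. Given the transcript, the probability is at most $\max_yr_y\le(\sum_yr_y^2)^{1/2}$. Also, $\mathbb E\sum_yr_y^2\le B^{-H}+A^{1-\ell}\le2e^{-2\Gamma}$, using $m\le B^2$ and $H\ge64$. By Jensen's inequality, the event has probability at most $2e^{-\Gamma}$.

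4. The lottery buffer is filled with a prefix of $\theta$. Since $j\ln m+(T/j)\ln B\ge2\sqrt{T\ln B\ln m}$, this has probability at most
$$\sum_{j=1}^Tp_jB^{-\lfloor T/j\rfloor}\le24H^5A^4e^{-2\sqrt{T\ln B\ln m}}\le24H^5A^{30}e^{-\Gamma}.$$
The last step uses $\sqrt H-\sqrt T\le(H-T)/\sqrt H\le13$.

A union bound gives
$$\mathbb EV^{\hat\pi}\le\varepsilon_0/4+28(n+1)H^5A^{30}e^{-\Gamma}.$$
For a sufficiently large universal $c_0$, this is at most $\varepsilon_0/2$. Some instance does no better than the average, which proves Theorem 5.1. ∎

## B Proofs of the Performance Guarantees

### B.1 Proof of Lemma 5.2

We follow the backward analysis of Song et al. Consider least squares with $n$ independent samples, responses in $[0,H]$, and a finite $[0,H]$-valued class $\mathcal F$ containing the regression function. With probability $1-\delta'$, its mean squared error is $O(H^2\ln(|\mathcal F|/\delta')/n)$ (Agarwal et al., 2019).

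Apply this at each layer, conditionally on the later policies. The gap
$$g_h(s)=\max_aQ_h^{\hat\pi}(s,a)-Q_h^{\hat\pi}(s,\hat\pi_h(s))$$
belongs to $\mathcal G_h$ and satisfies $0\le g_h\le2\max_a|\hat f_h-Q_h^{\hat\pi}|$. Because the action at layer $h$ is uniform, $\nu_h(g_h)=O(H\sqrt{A\iota/n})$. At the stated sample size, this is at most $\varepsilon/(2CHD)$.

For any covered $\pi$, the performance difference lemma (Kakade and Langford, 2002) and (1) give
$$V^\pi-V^{\hat\pi}\le\sum_hd_h^\pi(g_h)\le C\sum_h\mu_h(g_h)\le\varepsilon.\qquad∎$$

### B.2 Proof of Theorem 5.3

Set $\zeta=\varepsilon/(16km^kCH)$. For $n$ i.i.d. variables in $[0,R]$ with mean $x$, Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
$$|\hat x-x|\le\sqrt{\frac{2Rxt}{n}}+\frac{2Rt}{3n}\le\frac{x}{8k}+\frac{8kRt}{n}.$$
If $n\ge8kRt/\zeta$, it follows that
$$\hat x\ge\beta x-\zeta\qquad\text{and}\qquad x\ge\beta\hat x-\zeta.\tag{3}$$

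Use $R=H$ offline and $R=HA^L$ online, with $t=O(H\iota)$. Each block uses fresh episodes. By a union bound, with probability at least $1-\delta/2$, (3) holds for every $\hat\mu_h(g)$ and every $\hat x_\pi(g)$. The latter has mean $x_\pi(g)$, the expectation of $g$ after $\rho_{h_j}$ and $\pi$.

We prove by induction that every layer constructed in block $j$ satisfies
$$\nu_h(g)\ge\kappa_{j+1}\mu_h(g)-4(j+1)\zeta\qquad\text{for all }g\in\mathcal G_h.\tag{4}$$
The hypothesis is $\nu_{h_j}(g)\ge\kappa_j\mu_{h_j}(g)-4j\zeta$ on $\mathcal G_{h_j}$. It holds for $j=0$ because $\nu_1=\mu_1$.

For $g\in\mathcal G_h$, let $g^\sigma\in\mathcal G_{h_j}$ be its repeated backup under $\pi^\sigma$. Since $g^\sigma\ge0$,
$$\mu_{h_j}(g^\sigma)\ge\lambda_\sigma d_{h_j}^{\pi^\sigma}(g^\sigma)=\lambda_\sigma d_h^{\pi^\sigma}(g).$$
Consequently,
$$\frac1m\sum_\sigma x_{\pi^\sigma}(g)=\frac1m\sum_\sigma\nu_{h_j}(g^\sigma)\ge\frac{\kappa_j}{m}\mu_h(g)-4j\zeta.$$
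Two applications of (3) show that the demonstrators' segments have objective (2) at most $(4j+2)\zeta$. So do the chosen segments. Two more applications of (3) give (4).

There are at most $k$ blocks, and $\beta^{4k}\ge1/2$. Hence $\mu_h(g)\le2m^k(\nu_h(g)+4k\zeta)$, which is (1) with $D=2m^k$.

Up to polynomial factors, the offline cost is $m^k$ and the forward cost is $m^kA^L$. By Lemma 5.2, the backward cost is $m^{2k}$. The theorem follows from
$$m^k\le m\,e^{\sqrt{H\ln A\ln m}},\qquad A^L\le A\,e^{\sqrt{H\ln A\ln m}}.\qquad∎$$

### B.3 Proof of Theorem 5.4

Let $v_{\sigma,h}$ be the mean vector of $d_h^{\pi^\sigma}$. Conditional independence within a pair gives
$$\Sigma_h=\sum_\sigma\lambda_\sigma v_{\sigma,h}v_{\sigma,h}^\top.$$
By Hoeffding's inequality, $O(\iota/\eta^2)$ pairs per layer estimate all entries within $\eta$, with probability at least $1-\delta/4$. The fit in step 1 then exists, and it is entrywise within $2\eta$ of $\Sigma_h$.

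Call $\sigma$ *heavy* if $\lambda_\sigma\ge\alpha/m$. If $y$ is orthogonal to the column space of $\tilde\Sigma_h$ and $\|y\|_1\le1$, then
$$\lambda_\sigma\langle y,v_{\sigma,h}\rangle^2\le y^\top\Sigma_hy=y^\top(\Sigma_h-\tilde\Sigma_h)y\le2\eta.$$
By $\ell_1$–$\ell_\infty$ duality, every heavy mean vector is within $\sqrt{2\eta m/\alpha}=\alpha$ of this column space. It is therefore within $2\alpha$ of $Y_h$. A volume bound gives $|Y_h|\le D:=(1+4/\alpha)^m$.

Use $O(A^2(\iota+\ln D)/\alpha^2)$ fresh episodes per listed policy. With probability at least $1-\delta/4$, all importance-weighted estimates in step 3 are accurate to $\alpha$.

Fix a heavy $\sigma$, and suppose some $\rho\in\mathcal L_h$ has a mean vector within $e$ of $v_{\sigma,h}$. This holds with $e=0$ at $h=1$. By completeness, extending $\rho$ by $\pi_h^\sigma$ gives a mean vector within $e$ of $v_{\sigma,h+1}$.

Choose $y\in Y_{h+1}$ within $2\alpha$ of $v_{\sigma,h+1}$. The estimate for this extension is within $e+3\alpha$ of $y$. The estimate for the extension kept for $y$ is at least as close, so its true mean vector is within $e+6\alpha$ of $v_{\sigma,h+1}$.

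By induction, every heavy demonstrator is matched within $6H\alpha$ by some member of each list. The remaining demonstrators have total weight at most $\alpha$. Since discriminators are nonnegative and $|\mathcal L_h|\le D$,
$$\mu_h(g)\le D\nu_h(g)+6H^2\alpha+H\alpha\le D\nu_h(g)+\frac{\varepsilon}{2CH}.$$
This is (1) with $D=(2CH/\varepsilon)^{O(m)}$. Lemma 5.2 completes the proof. ∎
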